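\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[boxruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\ext}{\operatornamewithlimits{ext}}

\begin{document}

\title{Planning with Persistent Model Uncertainty in Markov Decision Processes: A Computational Threshold for Dirichlet Beliefs with a Failure State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Planning with Persistent Model Uncertainty in MDPs}
\institute{}
\maketitle

\begin{abstract}
Free energy planners for Markov Decision Processes guard against a misspecified Bayesian belief by biasing it at a Kullback-Leibler cost. They owe their Bellman recursion to the assumption that the unknown model is drawn afresh in every step. Here we study the problem in which the model is drawn once and the agent may learn. We assume independent Dirichlet beliefs that give a count of at least $c>0$ to an absorbing failure state, which is the worst outcome even after information costs. For pessimistic agents we prove a computational threshold at $c=1$. If $c\ge1$, the worst-case belief for a stationary policy can be sampled, and its free energy approximated, in randomized polynomial time for every discount factor and every degree of pessimism. For fixed discount factor and branching, a near-optimal learning policy can also be found in randomized polynomial time. If $c<1$, approximating the free energy is NP-hard, already with one action and two uncertain steps. With $n$ counts per uncertain state-action pair, and $c$, discount factor and branching fixed, the best accuracy attainable in polynomial time is then of order $(\log n)/n$ unless P$=$NP. The uniform prior and the Jeffreys prior thus lie on opposite sides of the threshold. Optimistic planning is NP-hard for every $c$.
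\end{abstract}

\section{Introduction}

Dynamic programming \cite{bellman} solves a Markov Decision Process (MDP) whose transition probabilities are known. It extends to agents that pay for deviating from a prior policy, with a free energy in place of the value function \cite{todorov,rubin,ortega}. Grau-Moya, Leibfried, Genewein and Braun \cite{graumoya} used the same principle to express distrust in a Bayesian belief about the transitions. Their agent plans with a biased belief, whose Kullback-Leibler divergence from the Bayesian one is priced by a parameter $\beta$. Negative values of $\beta$ make the agent pessimistic and positive values make it optimistic. In both cases a generalized value iteration finds the optimal policy.

That work was motivated by the fact that Bayes-adaptive planners \cite{duff} offer no guarantee when their belief is wrong. Its objective, however, draws new transition parameters in every step. A model error therefore never persists, and the plan never anticipates learning. In particular, the limit $\beta\to0$ plans with the mean model and does not give the Bayes-adaptive solution. The robust version of Bayes-adaptive planning draws the model \emph{once} from a biased belief, as in robust control under commitment \cite{hansen}. This couples all states, and problems of this kind are NP-hard for general beliefs or uncertainty sets \cite{delage,wiesemann,steimle}. Those hardness proofs build dependence between states into the input, so they do not decide the case of the independent Dirichlet beliefs used in practice. Nor does sampling models from the belief. A prior that is slightly wrong in every state is wrong by a number of bits proportional to the number of states, and the models that matter are then exponentially rare.

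In this paper we study Dirichlet beliefs under which every uncertain transition may end in an absorbing worst state. For pessimistic agents we show that the complexity is decided by whether this state has a count of at least one. If it does, the biased belief is log-concave in the logarithms of the transition probabilities. This gives randomized polynomial-time evaluation of stationary policies, and planning in time polynomial in the size of the ordinary lookahead tree (Theorem~\ref{th:easy}). Any smaller count makes both tasks NP-hard (Theorem~\ref{th:hard}), and optimistic planning is NP-hard at every count (Theorem~\ref{th:opt}). Finally, we give a pessimistic planner whose running time is polynomial in the horizon and whose error matches the hardness bound in its dependence on the amount of data (Theorem~\ref{th:long}).

\section{Background and Notation}

We consider a finite state set $\mathcal S$, an initial distribution $p_0$, a discount factor $\gamma\in(0,1)$ and rewards $R_{s,a}\in[0,1]$. The actions available in a state form a subset of a finite set $\mathcal A$. There is an additional \emph{failure state} $\dagger\notin\mathcal S$, which is absorbing and yields no reward or cost. Each state-action pair has a given list of at most $k$ possible outcomes in $\mathcal S\cup\{\dagger\}$, where $k\ge2$. A history is a sequence $h=(s_0,a_0,\dots,s_t)$ that has not reached $\dagger$, and we write $|h|=t$. A policy $\pi(a|h)$ may depend on the whole history. It is stationary if it depends only on the last state.

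\subsection{Information Costs of Acting}

As in \cite{graumoya}, the agent has a prior policy $\rho$ and a resource parameter $\alpha\in(0,\infty]$. Its net payoff at a history $h$ ending in $s$ is
\[
g_\pi(h)=\sum_a\pi(a|h)\Big(R_{s,a}-\frac1\alpha\log\frac{\pi(a|h)}{\rho(a|s)}\Big).
\]
Throughout the paper we assume that rewards cover information costs,
\begin{equation}\label{eq:cover}
R_{s,a}\ge\frac1\alpha\log\frac1{\rho(a|s)}\qquad\text{for all }s,a .
\end{equation}
This is automatic for $\alpha=\infty$. It gives $0\le g_\pi(h)\le1$, so failure is the worst outcome. Let $x_\pi(h)$ be the product of the action probabilities along $h$. Let $P_\theta(h)$ be the product of $p_0(s_0)$ and the transition probabilities along $h$ in a model $\theta$. The normalized value of $\pi$ is
\begin{equation}\label{eq:V}
V(\pi,\theta)=(1-\gamma)\sum_h\gamma^{|h|}\,x_\pi(h)\,g_\pi(h)\,P_\theta(h)\in[0,1].
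\end{equation}

\subsection{Dirichlet Beliefs}

A state-action pair is either known exactly or uncertain. The outcomes of an uncertain pair $i=(s,a)$ include $\dagger$ and at least one other state. Their probabilities $\theta_i=(\theta_{ij})_j$ have a Dirichlet distribution with counts $\Phi_{ij}>0$, which include the prior pseudo-counts. The belief $\mu$ is the product of these distributions. We write
\[
c_i=\Phi_{i\dagger},\qquad n_i=\sum_j\Phi_{ij},\qquad c=\min_i c_i,\qquad n=\min_i n_i ,
\]
and call $c$ the \emph{failure count}. We also use $\bar n=\sum_in_i$ and $\Phi_{\min}=\min_{ij}\Phi_{ij}$. A uniform prior gives $c\ge1$ after any data. The Jeffreys prior gives $c=1/2$ as long as some uncertain pair has never been seen to fail.

All finite numbers in the input, including $\gamma$, the counts and the parameter $\beta$ below, are rationals written in binary. We take $0<\epsilon<1/2$, and logarithms are natural.

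\section{Persistent Model Uncertainty and Bounded Rationality in MDPs}

In this section the model is drawn once from a biased belief $\psi$, and the bias is paid for once. The free energy of a policy is
\begin{equation}\label{eq:F}
F_\beta(\pi)=\ext_\psi\Big\{\E_\psi V(\pi,\theta)-\frac1\beta\dkl(\psi\|\mu)\Big\}
=\frac1\beta\log\E_\mu e^{\beta V(\pi,\theta)},
\end{equation}
where $\ext$ is a minimum for $\beta<0$ and a maximum for $\beta>0$. The extremum ranges over all joint distributions of $\theta$ and is attained at
\[
\psi_\pi(d\theta)\propto e^{\beta V(\pi,\theta)}\mu(d\theta).
\]
We set $F_0(\pi)=\E_\mu V(\pi,\theta)$ and abbreviate $\lambda=|\beta|$. The planning problem is to approach
\[
F^*_\beta=\sup_\pi F_\beta(\pi),
\]
with the supremum over all history-dependent policies. For $\beta=0$ and $\alpha=\infty$ this is Bayes-adaptive planning. For $\beta<0$, Equation~\eqref{eq:F} guarantees an expected value of at least $F_\beta(\pi)-\dkl(\psi\|\mu)/\lambda$ whichever belief $\psi$ is the correct one. Unlike the biased belief of \cite{graumoya}, $\psi_\pi$ does not in general factorize over state-action pairs.

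\subsection{Free Energy Ascent Algorithm}

Let $T=\lceil\log(1/\epsilon)/(1-\gamma)\rceil$, and let $V_T$ be the sum \eqref{eq:V} restricted to $|h|<T$. Then $0\le V-V_T\le\gamma^T\le\epsilon$. We describe a policy by its sequence form $x(h,a)=x_\pi(h)\pi(a|h)$ for $|h|<T$ \cite{koller}. These vectors form a polytope $X\subseteq[0,1]^M$ with $M\le|\mathcal S|\,T(k|\mathcal A|)^T$. It is defined by requiring that $\sum_ax(h,a)$ equal the coordinate of the preceding history and action, or $1$ if $|h|=0$. With $s$ denoting the last state of $h$,
\begin{equation}\label{eq:VT}
V_T(x,\theta)=(1-\gamma)\sum_{h,a}\gamma^{|h|}P_\theta(h)\,x(h,a)\Big(R_{s,a}-\frac1\alpha\log\frac{x(h,a)}{\rho(a|s)\sum_{a'}x(h,a')}\Big).
\end{equation}
This is concave in $x$ because relative entropy is jointly convex.

Let $x^{\rm u}$ be the uniform policy and $X_\epsilon=(1-\epsilon)X+\epsilon x^{\rm u}$. Algorithm~\ref{alg} draws a model from the worst-case belief for its current policy and takes a gradient step in that model. The difficulty lies in drawing the model.

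\begin{algorithm}[h]
\KwIn{the MDP, $\rho$, $\mu$, $\alpha$, $\beta<0$, $\epsilon$}
$\Lambda\leftarrow1+2\log(|\mathcal A|^T/\epsilon)$, \ $J\leftarrow\lceil(\Lambda M/\epsilon)^2\rceil$, \ $x_1\leftarrow x^{\rm u}$\;
\For{$\ell=1,\dots,J$}{
draw $\theta^{(\ell)}$ from $\psi_\ell\propto e^{\beta V_T(x_\ell,\cdot)}\mu$, up to total variation $\epsilon$\;
$x_{\ell+1}\leftarrow$ Euclidean projection of $x_\ell+\nabla_xV_T(x_\ell,\theta^{(\ell)})/(\Lambda\sqrt J)$ onto $X_\epsilon$\;
}
\KwRet{the policy of $\bar x=\frac1J\sum_{\ell=1}^Jx_\ell$, continued by $\rho$ after $T$ steps}
\caption{Free energy ascent}\label{alg}
\end{algorithm}

\section{Convergence}

Here we show that one failure count suffices to carry out the sampling step efficiently, however large $|\beta|$ is, and that the algorithm then approaches the optimum.

\begin{theorem}\label{th:easy}
Assume \eqref{eq:cover}, $c\ge1$ and $\beta\le0$.
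\begin{enumerate}
\item[(i)] Given a stationary policy $\pi$, one can sample from $\psi_\pi$ up to total variation $\epsilon$, and compute $F_\beta(\pi)$ to within $\epsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.
\item[(ii)] With probability at least $3/4$ one can compute $F^*_\beta$ to within $\epsilon$, and a policy with $F_\beta(\pi)\ge F^*_\beta-\epsilon$, in time polynomial in the input length, $1/\epsilon$ and $(k|\mathcal A|)^T$. For fixed $\gamma$, $k$ and $|\mathcal A|$ this is polynomial in the input length and $1/\epsilon$.
\end{enumerate}
\end{theorem}

The proof rests on Propositions~\ref{pr:convex}--\ref{pr:ascent} and is completed at the end of the section. We use the coordinates $u_{ij}=\log\theta_{ij}$ for $j\ne\dagger$. They range over the convex set $\Omega\subset\mathbb R^d$ on which every $\theta_{i\dagger}=1-\sum_{j\ne\dagger}e^{u_{ij}}$ is positive. Call a function $W(\theta)$ \emph{admissible} if it takes values in $[0,1]$ and is a finite or infinite sum of monomials in the $\theta_{ij}$, $j\neq\dagger$, with nonnegative coefficients. By \eqref{eq:cover} and \eqref{eq:V}, both $V(\pi,\cdot)$ and $V_T(x,\cdot)$ are admissible for every policy.

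\begin{proposition}\label{pr:convex}
An admissible $W$ is convex in $u$. If $c\ge1$, then $\psi\propto e^{-\lambda W}\mu$ has a log-concave density in $u$.
\end{proposition}
\begin{proof}
Each monomial is the exponential of a linear function of $u$, which proves the first claim. Including the Jacobian $\prod_{i,j\ne\dagger}\theta_{ij}$, the density of $u$ under $\psi$ is proportional to $e^{-U}$ on $\Omega$, where
\begin{equation}\label{eq:U}
U(u)=\lambda W-\sum_{i}\sum_{j\ne\dagger}\Phi_{ij}u_{ij}-\sum_i(c_i-1)\log\Big(1-\sum_{j\ne\dagger}e^{u_{ij}}\Big).
\end{equation}
Each logarithm is concave, because its argument is positive and concave. Hence $U$ is convex when all $c_i\ge1$. \qed
\end{proof}

\begin{proposition}\label{pr:sample}
Let $c\ge1$ and let $W$ be admissible and given by an evaluation oracle. In time polynomial in the input length and $1/\epsilon$, one can sample from $\psi\propto e^{-\lambda W}\mu$ up to total variation $\epsilon$, and estimate $\E_\mu e^{-\lambda W}$ within a factor $1\pm\epsilon$ with probability at least $0.99$. The estimate is returned as a logarithm.
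\end{proposition}
\begin{proof}
We use the following result \cite{dfk,ls}. Let a convex body in $\mathbb R^d$ be given by a membership oracle, a ball of radius $r$ inside it and a ball of radius $r'$ around it. In time polynomial in $d$, $\log(r'/r)$, $1/\epsilon$ and $\log(1/\delta)$, one can sample uniformly from the body up to total variation $\epsilon$, and estimate its volume within a factor $1\pm\epsilon$ with probability $1-\delta$. Here and for the ellipsoid method \cite{gls}, oracles accurate to polynomially many bits suffice.

We first restrict $\psi$ to a convex body. Let
\[
\tau=\frac{\epsilon}{2\bar n},\qquad L=1+\log(8k)+\frac{\lambda+\bar n+\log(d/\epsilon)}{\Phi_{\min}},
\]
and let $K$ be the set on which all $u_{ij}\ge-L$ and all $\theta_{i\dagger}\ge\tau$.

For $j\ne\dagger$, the law of $\theta_{ij}$ under $\mu$ is $\mathrm{Beta}(\Phi_{ij},n_i-\Phi_{ij})$, and $n_i-\Phi_{ij}\ge1$. Bounding its normalizing integral from below by the part over $[0,1/2]$ gives $\mu(\theta_{ij}\le y)\le2^{n_i}y^{\Phi_{ij}}$. Since $d\psi/d\mu\le e^\lambda$, it follows that $\psi(u_{ij}<-L)\le\epsilon/d$.

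Under $\mu$, the variable $\theta_{i\dagger}$ is independent of the other pairs and of the proportions $\theta_{ij}/(1-\theta_{i\dagger})$, $j\ne\dagger$. With these fixed, $e^{-\lambda W}$ is nondecreasing in $\theta_{i\dagger}$. Therefore
\[
\psi(\theta_{i\dagger}<\tau)\le\mu(\theta_{i\dagger}<\tau)\le1-(1-\tau)^{n_i}\le n_i\tau,
\]
where we used that $\mathrm{Beta}(c_i,n_i-c_i)$ stochastically dominates $\mathrm{Beta}(1,n_i)$. Altogether $\psi(K)\ge1-2\epsilon$. The body $K$ contains the ball of radius $1/2$ around the point with all coordinates $-\log(8k)$, and lies in the ball of radius $L\sqrt d$ around that point. On $K$ we have $|U|\le B:=\lambda+\bar n(L+\log(1/\tau))$. The logarithms of $L$ and $B$ are polynomially bounded.

The remaining step is a standard passage to level sets; see \cite{lv} for faster methods. By Proposition~\ref{pr:convex}, the ellipsoid method finds $\hat u\in K$ with $U(\hat u)\le\min_KU+\epsilon$. For $\ell\ge1$ let
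\[
K_\ell=\{u\in K:U(u)\le U(\hat u)+\ell\epsilon\}.
\]
By convexity, $K_1$ contains $\hat u+\frac{\epsilon}{2B}(K-\hat u)$, and hence a known ball of radius $\epsilon/(4B)$. Comparing this ball with the outer ball shows that $K\setminus K_{\ell^*}$ carries at most an $\epsilon$-fraction of $\int_Ke^{-U}$ if
\[
\ell^*=1+\Big\lceil\frac1\epsilon\Big(d\log\frac{4BL\sqrt d}{\epsilon}+\log\frac1\epsilon\Big)\Big\rceil .
\]
On $K_{\ell^*}$, round $U$ up to the least level $U(\hat u)+\ell\epsilon$ with $\ell\ge1$. This changes $e^{-U}$ by a factor of at most $e^{2\epsilon}$ and turns it into an explicit positive combination of the indicator functions of $K_1,\dots,K_{\ell^*}$. Estimating the volumes of these bodies gives $\int_\Omega e^{-U}$ with relative error $O(\epsilon)$. Sampling from the corresponding mixture gives $\psi$ up to total variation $O(\epsilon)$. Finally, $\E_\mu e^{-\lambda W}$ is the ratio of this integral to the same integral for $\lambda=0$. Dividing $\epsilon$ by a constant completes the proof. \qed
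\end{proof}

\begin{proposition}\label{pr:ascent}
Let $\beta<0$ and $f(x)=\frac1\beta\log\E_\mu e^{\beta V_T(x,\theta)}$. The policy $\bar\pi$ returned by Algorithm~\ref{alg} satisfies $F_\beta(\bar\pi)\ge f(\bar x)$ and $\E f(\bar x)\ge F^*_\beta-5\epsilon$.
\end{proposition}
\begin{proof}
The first claim follows from $V\ge V_T$. By the variational formula \eqref{eq:F}, $f$ is a minimum of concave functions and so is concave. It is also nonnegative. A maximizer $x^*$ of $f$ over $X_\epsilon$ therefore satisfies $f(x^*)\ge(1-\epsilon)\max_Xf\ge F^*_\beta-2\epsilon$.

The partial derivative of \eqref{eq:VT} with respect to $x(h,a)$ is
\[
(1-\gamma)\gamma^{|h|}P_\theta(h)\Big(R_{s,a}+\frac1\alpha\log\rho(a|s)+\frac1\alpha\log\frac1{\pi(a|h)}\Big).
\]
On $X_\epsilon$ we have $\pi(a|h)\ge x(h,a)\ge\epsilon|\mathcal A|^{-T}$. If $s$ has at least two actions, then \eqref{eq:cover} forces $1/\alpha\le1/\log2$, and otherwise both logarithms vanish. So every partial derivative lies in $[0,\Lambda]$.

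Let $\xi=1/(\Lambda\sqrt J)$. Following \cite{zinkevich}, concavity and the fact that projection does not increase distances give
\[
V_T(x^*,\theta^{(\ell)})-V_T(x_\ell,\theta^{(\ell)})\le\frac{\|x_\ell-x^*\|^2-\|x_{\ell+1}-x^*\|^2}{2\xi}+\frac{\xi\Lambda^2M}{2}.
\]
The average of the right-hand side over $\ell$ is at most $\Lambda M/\sqrt J\le\epsilon$. In the variational formula, $\psi_\ell$ is optimal for $x_\ell$ and feasible for $x^*$. Hence
\[
f(x^*)-f(x_\ell)\le\E_{\psi_\ell}\big[V_T(x^*,\theta)-V_T(x_\ell,\theta)\big].
\]
Replacing $\psi_\ell$ by the conditional law of $\theta^{(\ell)}$ changes this expectation by at most $2\epsilon$. Averaging over $\ell$ and using the concavity of $f$ gives $\E f(\bar x)\ge f(x^*)-3\epsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:easy}]
For stationary $\pi$, the value $V(\pi,\theta)$ is found by solving a linear system, so Proposition~\ref{pr:sample} provides the sampler in (i). Hoeffding's lemma gives $F_0(\pi)-\lambda/8\le F_{-\lambda}(\pi)\le F_0(\pi)$ for every policy. For the other claims we may therefore assume $\lambda\ge\epsilon$, at a cost of $O(\epsilon)$. An estimate of $\E_\mu e^{-\lambda V}$ with relative error $\epsilon^2$ then gives $F_\beta(\pi)$ to within $O(\epsilon)$.

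For (ii), $V_T$ and its gradient are evaluated by summing over the tree, and each projection is a convex quadratic program. By Proposition~\ref{pr:sample}, Algorithm~\ref{alg} runs in the stated time. Since $f(\bar x)\le F^*_\beta$, Proposition~\ref{pr:ascent} and Markov's inequality give $f(\bar x)\ge F^*_\beta-50\epsilon$ with probability at least $0.9$. We estimate $f(\bar x)$ as in (i). Dividing $\epsilon$ by a constant multiplies $T$ by at most a constant, which proves the theorem. \qed
\end{proof}

\section{Hardness}

We now show that neither $c\ge1$ nor $\beta\le0$ can be dropped from Theorem~\ref{th:easy}. We use the following fact \cite{alimonti,berman}. There is a constant $\delta_0>0$ such that, on $3$-regular graphs with $\nu$ vertices, it is NP-hard to approximate the independence number to within $\delta_0\nu$, and likewise the size of a maximum cut. In both constructions below, a goal state is known to be absorbing and has reward $1$, and all other rewards are $0$.

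\subsection{The Role of the Failure Count}

\begin{theorem}\label{th:hard}
There is a universal constant $b>0$ with the following property. Fix rational $c,\gamma\in(0,1)$ and an integer $n_0$ that is sufficiently large in terms of $c$. For $\beta<0$ and beliefs with $n\ge n_0$, it is NP-hard to approximate $F^*_\beta$ to within
\[
b\,\gamma^2(1-c)\,\frac{\log n_0}{n_0}.
\]
This holds even if there is one action, $k=3$, every trajectory has at most two uncertain steps, every $c_i$ equals $c$, every count is $c$ plus an integer, and $|\beta|\le6n_0|\mathcal S|/\gamma^2$.
\end{theorem}

For $c<1$ the Dirichlet density is unbounded where $\theta_{i\dagger}=0$. This singularity is integrable, but pessimism can tie many pairs together so that their singularities multiply. Each group of tied pairs then acts as a switch that strongly prefers to be on, and further pairs forbid adjacent switches from both being on. Propositions~\ref{pr:integral} and~\ref{pr:count} make this precise.

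Take a $3$-regular graph with $\nu$ vertices and independence number $\iota$. Let $m=n_0+c$, and let $N$ be a positive integer, chosen later, such that $(N+2)c$ is an integer. Besides the goal, the MDP has the following states, each with one uncertain action and failure count $c$.
\begin{itemize}
\item Each vertex $v$ is a state that leads to the goal with count $(N+3)m$. We write $\theta_v$ for the probability of this transition.
\item Each vertex $v$ has $N$ start states that lead to $v$ with count $m$. Each has initial probability $3/Q$.
\item Each edge has one start state that leads to either endpoint with count $m$. It has initial probability $5/Q$.
\end{itemize}
Here $Q=(3N+15/2)\nu=3(|\mathcal S|-1)$. We set $\beta=-mQ/\gamma^2$. The restrictions of the theorem are then met, and
\begin{equation}\label{eq:energy}
\lambda V=3m\sum_v\sum_{i\text{ start of }v}\theta_{iv}\theta_v+5m\sum_{e=\{v,v'\}}(\theta_{ev}\theta_v+\theta_{ev'}\theta_{v'}).
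\end{equation}

Let $Y,Y'$ be independent Gamma variables with shape $m$ and mean $1$. Put $\chi(t)=t^{c-1}$ for $t>0$ and $\chi(t)=0$ otherwise. For $z,z'>1$ define
\[
f_1(z)=\E\,\chi\Big(1-\frac{zY}3\Big),\qquad f_2(z,z')=\E\,\chi\Big(1-\frac{zY+z'Y'}5\Big),
\]
and let $\sigma(dz)=(1-1/z)^{c-1}\,dz/z$ on $(1,\infty)$.

\begin{proposition}\label{pr:integral}
We have $\E_\mu e^{-\lambda V}=C_0^\nu I$, where $C_0$ depends only on $c,m,N$, and
\[
I=\int\prod_vf_1(z_v)^N\prod_{\{v,v'\}\text{ edge}}f_2(z_v,z_{v'})\prod_v\sigma(dz_v).
\]
\end{proposition}
\begin{proof}
Fix all $\theta_v$ and put $z_v=1/\theta_v$. By \eqref{eq:energy}, the integrals over the start states factorize. For a start state of $v$, the substitution $t=z_vy/3$ gives
\[
\int_0^1t^{m-1}(1-t)^{c-1}e^{-3mt/z_v}\,dt=\Big(\frac{z_v}3\Big)^m\int_0^\infty y^{m-1}e^{-my}\chi\Big(1-\frac{z_vy}3\Big)dy,
\]
which is a constant times $z_v^mf_1(z_v)$. For an edge, the substitutions $\theta_{ev}=z_vy/5$ and $\theta_{ev'}=z_{v'}y'/5$ give a constant times $z_v^mz_{v'}^mf_2(z_v,z_{v'})$. Each vertex thus collects the factor $z_v^{(N+3)m}$. Multiplying by its density, which is proportional to $\theta_v^{(N+3)m-1}(1-\theta_v)^{c-1}$, leaves the measure $(1-\theta_v)^{c-1}d\theta_v/\theta_v$. In the variable $z_v$ this is $\sigma$. The constants combine to $C_0^\nu$ because there are $3\nu/2$ edges. \qed
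\end{proof}

\begin{proposition}\label{pr:count}
Let $\omega=m^{(1-c)/2}$. There is a constant $C_1$ depending only on $c$ such that, for $m$ sufficiently large in terms of $c$ and $N$,
\[
|\log I-N\iota\log\omega|\le\nu(\log m+C_1N).
\]
\end{proposition}
\begin{proof}
Below, $C\ge1$ denotes constants that depend only on $c$.

\emph{Lower bound.} By the central limit theorem, the event $1-m^{-1/2}\le Y<1$ has probability at least $1/4$ for large $m$. On this event, $0<1-zY/3\le2m^{-1/2}$ for all $z\in[3-m^{-1/2},3]$. Hence $f_1\ge\omega/8$ on this interval, whose $\sigma$-measure is at least $m^{-1/2}/3$. Next, $\chi\ge1$ on $(0,1]$, and $Y,Y'<10/9$ with probability tending to one. Hence $f_1\ge1/2$ on $(1,3/2]$, whose $\sigma$-measure is at least $1/3$, and $f_2(z,z')\ge1/2$ whenever $z+z'\le9/2$. Restrict $z_v$ to the first interval on a maximum independent set, and to the second interval elsewhere. This gives
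\[
I\ge\omega^{N\iota}\,\big(C^{-N}m^{-1/2}\big)^{\nu}.
\]

\emph{Upper bound.} By Stirling's formula, the density of $Y$ is at most $\sqrt m$ for $m\ge2$. Let $\Delta$ be the argument of $\chi$ in $f_1$ or $f_2$. Since $z>1$, its density is at most $5\sqrt m$. Fix $p>1$ with $p(1-c)<1$. Then
\[
\E\,\chi(\Delta)^p\le5\sqrt m\int_0^{m^{-1/2}}t^{-p(1-c)}dt+\omega^p\le C\omega^p .
\]
By H\"older's inequality, every event $\mathcal E$ satisfies
\begin{equation}\label{eq:holder}
\E[\chi(\Delta)\mathbf 1_{\mathcal E}]\le C\omega\Pr(\mathcal E)^{1-1/p}.
\end{equation}
In particular $f_1,f_2\le C\omega$ everywhere. The Chernoff bound says that $(ye^{1-y})^m$ bounds $\Pr(Y\le y)$ for $y<1$ and $\Pr(Y\ge y)$ for $y>1$. Together with \eqref{eq:holder} it yields three estimates for large $m$.
\begin{enumerate}
\item[(a)] If $z\le11/4$, then $f_1(z)\le C$. Indeed, $\Delta\ge3/80$ unless $Y>21/20$, which is exponentially unlikely in $m$.
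\item[(b)] If $z\ge4$, then $f_1(z)\le1/z$. Indeed, $\Delta>0$ requires $Y<3/z$. This has probability at most $(3/z)^{m/10}$, because $ye^{1-y}\le y^{1/10}$ for $y\le3/4$.
\item[(c)] If $z,z'>11/4$, then $f_2(z,z')\le\omega^{-N}$. Indeed, $\Delta>0$ requires $\min(Y,Y')<10/11$, which is exponentially unlikely in $m$.
\end{enumerate}
We have $\sigma((1,4])\le3/c$, and the density of $\sigma$ is at most $2/z$ for $z\ge4$. By (a) and (b), the integral $\int f_1^N\,d\sigma$ is at most $C^N$ over $(1,11/4]$ and at most $(C\omega)^N$ over $(11/4,\infty)$.

Split $I$ according to the set $O=\{v:z_v>11/4\}$, and let $e(O)$ be the number of edges inside $O$. Removing an endpoint of each such edge leaves an independent set, so $|O|-e(O)\le\iota$. Using (c) on these edges,
\[
I\le\sum_OC^{N\nu}\,\omega^{N|O|}\,(C\omega)^{3\nu/2}\,\omega^{-Ne(O)}
\le\omega^{N\iota}\,\big(2C^{N+3/2}m^{3/4}\big)^\nu .
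\]
The two bounds prove the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:hard}]
There is only one policy, so $-\lambda F^*_\beta=\nu\log C_0+\log I$. By Proposition~\ref{pr:count},
\[
\Big|\frac{-\lambda F^*_\beta/\nu-\log C_0}{N\log\omega}-\frac\iota\nu\Big|\le\frac2{(1-c)N}+\frac{2C_1}{(1-c)\log m}.
\]
Choose first $N$ and then $n_0$ so large that the right-hand side is at most $\delta_0/3$. The constant $\log C_0$ does not depend on the graph, so we can build into the reduction an approximation of it that costs at most another $\delta_0/3$. An error $\epsilon$ in $F^*_\beta$ changes the fraction by at most
\[
\frac{\epsilon\lambda}{\nu N\log\omega}\le\frac{21\,\epsilon\,m}{\gamma^2(1-c)\log m}\le\frac{42\,\epsilon\,n_0}{\gamma^2(1-c)\log n_0}.
\]
With $b=\delta_0/126$ this is at most $\delta_0/3$, and we obtain $\iota$ to within $\delta_0\nu$. \qed
\end{proof}

\subsection{The Role of the Sign of $\beta$}

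\begin{theorem}\label{th:opt}
Fix rational $c>0$ and $\gamma\in(0,1)$, and let $\alpha=\infty$. There is an $\epsilon>0$ such that approximating $F^*_\beta$ to within $\epsilon$ is NP-hard for $\beta>0$, even with two actions, $k=3$ and all counts equal to $c$.
\end{theorem}
\begin{proof}
Orient the edges of a $3$-regular graph arbitrarily. For each edge $e$ create two states $e^+,e^-$, each with one uncertain action that leads to the goal or to $\dagger$. The agent starts at a uniformly random vertex and chooses a sign. A known transition then picks one of the three incident edges uniformly. The agent moves to the state of that edge with the chosen sign if the vertex is its tail, and with the opposite sign otherwise.

Let $q_v$ be the probability of choosing $+$ at $v$. Let $\varphi(y)=\log\E e^{y\vartheta}$ for $\vartheta\sim\mathrm{Beta}(c,c)$, and set $\beta=3\nu/\gamma^2$. By independence,
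\[
\beta F_\beta(\pi)=\sum_{e=(v,v')}\big[\varphi(1+q_v-q_{v'})+\varphi(1-q_v+q_{v'})\big].
\]
This is convex in $q$, so its maximum is attained in $\{0,1\}^\nu$. Since $\varphi(0)=0$, the maximum equals $3\nu\varphi(1)$ plus $\varphi(2)-2\varphi(1)$ times the size of a maximum cut. This coefficient is positive by strict convexity of $\varphi$, and $\epsilon=\delta_0\gamma^2(\varphi(2)-2\varphi(1))/4$ proves the claim. \qed
\end{proof}

\section{Stationary Policies for Long Horizons}

This section shows that the rate $(\log n)/n$ in Theorem~\ref{th:hard} is the right one. It also provides a planner for horizons at which the lookahead tree is too large. Let
\[
\kappa=\min\Big\{\frac1c,\ \frac{2\log(e+n/c)}{(1-\gamma)\,n}\Big\}.
\]

\begin{theorem}\label{th:long}
Assume \eqref{eq:cover}, $c>0$ and $\beta<0$. In deterministic time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\epsilon)$, one can compute $F^*_\beta$ to within $2k\kappa+\epsilon$, and a stationary policy with
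\[
F_\beta(\pi)\ge F^*_\beta-3k\kappa-\epsilon .
\]
\end{theorem}

The error depends neither on $\beta$ nor on the number of states. For fixed $c<1$, $\gamma$ and $k\ge3$ it matches Theorem~\ref{th:hard} up to a constant factor. We prove the theorem by comparing $F^*_\beta$ with a minimum over single models, from below in Proposition~\ref{pr:lower} and from above in Proposition~\ref{pr:upper}.

If $|\mathcal A|\ge2$, we first replace $g_\pi(h)$ by $(1-\epsilon)g_\pi(h)+\epsilon\,\mathcal H(\pi(\cdot|h))/\log|\mathcal A|$, where $\mathcal H$ is the entropy. Payoffs stay in $[0,1]$, and all free energies move by at most $\epsilon$. The entropy now has positive weight. So $V^*(\theta)=\max_\pi V(\pi,\theta)$ is attained by the stationary Boltzmann policy $\pi_\theta$ of the soft Bellman equation \cite{rubin,geist}, and $V^*$ is differentiable by the implicit function theorem. Define
\begin{equation}\label{eq:G}
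D_i(\theta)=\sum_j\Phi_{ij}\log\frac{\Phi_{ij}}{n_i\theta_{ij}},\qquad
G=\min_\theta\Big\{V^*(\theta)+\frac1\lambda\sum_iD_i(\theta)\Big\}.
\end{equation}
Since $D_i$ diverges at the boundary of the simplex, the minimum is attained at an interior point $\theta^*$. Let $\pi^*=\pi_{\theta^*}$. For any policy, put
\[
w_i^\pi=\sum_{t\ge0}\gamma^{t+1}\Pr\nolimits_{\pi,\theta^*}\big((s_t,a_t)=i\big),
\]
and write $w_i=w_i^{\pi^*}$. Summing the geometric series, and using that failure happens at most once, we get
\begin{equation}\label{eq:occ}
\sum_iw_i^\pi\le\frac1{1-\gamma},\qquad\sum_iw_i^\pi\theta^*_{i\dagger}\le1 .
\end{equation}

Let $v_j\in[0,1]$ be the normalized value of state $j$ under $(\pi^*,\theta^*)$, with $v_\dagger=0$. The function $V^*-V(\pi^*,\cdot)$ is nonnegative and vanishes at $\theta^*$, so both terms have the same gradient there. Moving mass from $\theta_{i\dagger}$ to $\theta_{ij}$ changes $V(\pi^*,\cdot)$ at rate $w_iv_j$. With $\eta_i=c_i/\theta^*_{i\dagger}$, the first-order conditions for \eqref{eq:G} are therefore
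\begin{equation}\label{eq:kkt}
\Phi_{ij}=\theta^*_{ij}\,(\eta_i+\lambda w_iv_j)\qquad\text{for all outcomes }j .
\end{equation}
Each pair is thus biased with its own parameter $\lambda w_i$, proportional to how often the policy uses it. Summing \eqref{eq:kkt} over $j$ gives $c\le\eta_i\le n_i\le\eta_i+\lambda w_i$.

Put $\varepsilon_i=\log(1+\lambda w_i/\eta_i)$. We claim that
\begin{equation}\label{eq:err}
\frac1\lambda\sum_i\varepsilon_i\le\kappa .
\end{equation}
First, $\varepsilon_i/\lambda\le w_i/\eta_i\le w_i\theta^*_{i\dagger}/c$. Second, if $\eta_i\ge n_i/2$, then $\varepsilon_i/\lambda\le2w_i/n_i$. Otherwise $y=\lambda w_i>n_i/2$, and
\[
\frac{\varepsilon_i}\lambda\le w_i\frac{\log(1+y/c)}y\le\frac{2w_i}{n_i}\log\Big(1+\frac{n_i}{2c}\Big).
\]
In both cases $\varepsilon_i/\lambda\le2w_i\log(e+n/c)/n$, because $\log(e+t/c)/t$ decreases in $t$. Now \eqref{eq:occ} gives \eqref{eq:err}.

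Both propositions use the function $\zeta(t)=\log\Gamma(t)-t\log t+t$. The standard bounds on the digamma function say that $-1/t<\zeta'(t)<0$. Hence $0\le\zeta(t)-\zeta(t')\le\log(t'/t)$ for $t\le t'$.

\begin{proposition}\label{pr:lower}
$F_\beta(\pi^*)\ge G-k\kappa$.
\end{proposition}
\begin{proof}
Let $\Phi'_{ij}=\eta_i\theta^*_{ij}$. By Proposition~\ref{pr:convex}, $V(\pi^*,\cdot)$ lies above its tangent plane in the coordinates $u$. By \eqref{eq:kkt} this reads
\[
\lambda V(\pi^*,\theta)\ge\lambda V^*(\theta^*)+\sum_{i,j}(\Phi_{ij}-\Phi'_{ij})\log\frac{\theta_{ij}}{\theta^*_{ij}},
\]
where the terms with $j=\dagger$ vanish. The logarithm of the Dirichlet normalizer for the counts $\Phi_i$ is $\sum_j\Phi_{ij}\log(\Phi_{ij}/n_i)+\sum_j\zeta(\Phi_{ij})-\zeta(n_i)$. The same formula holds for the counts $\Phi'_i$, whose sum is $\eta_i$. Consequently,
\[
\log\E_\mu\prod_j\Big(\frac{\theta_{ij}}{\theta^*_{ij}}\Big)^{\Phi'_{ij}-\Phi_{ij}}
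=-D_i(\theta^*)+\sum_j\big[\zeta(\Phi'_{ij})-\zeta(\Phi_{ij})\big]-\big[\zeta(\eta_i)-\zeta(n_i)\big].
\]
Since $1\le\Phi_{ij}/\Phi'_{ij}\le e^{\varepsilon_i}$ and $\eta_i\le n_i$, this is at most $-D_i(\theta^*)+k\varepsilon_i$. By independence, $\log\E_\mu e^{-\lambda V(\pi^*,\theta)}\le-\lambda G+k\sum_i\varepsilon_i$, and \eqref{eq:err} completes the proof. \qed
\end{proof}

\begin{proposition}\label{pr:upper}
$F_\beta(\pi)\le G+2k\kappa$ for every history-dependent policy $\pi$.
\end{proposition}
\begin{proof}
We construct one biased belief that works against all policies. Let $X_{ij}$ be independent Gamma variables with mean $m_{ij}=n_i\theta^*_{ij}$ and shape $r_{ij}=\max(\Phi_{ij},m_{ij})$. Let $\psi$ be the law of $\theta_{ij}=X_{ij}/\sum_{j'}X_{ij'}$. The belief $\mu$ arises in the same way from Gamma variables with mean and shape $\Phi_{ij}$. Dropping indices, we have $\E\log X=\log m+\zeta'(r)$, and the divergence of the first Gamma law from the second is
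\[
\Phi\log\frac\Phi m+m-\Phi+\zeta(\Phi)-\zeta(r)+(r-\Phi)\zeta'(r)\le\Phi\log\frac\Phi m+m-\Phi+\log\frac r\Phi .
\]
By \eqref{eq:kkt}, $r_{ij}/\Phi_{ij}\le n_i/\eta_i\le e^{\varepsilon_i}$. The terms $m_{ij}-\Phi_{ij}$ sum to zero over $j$. The data processing inequality and \eqref{eq:err} give
\begin{equation}\label{eq:kl}
\frac1\lambda\dkl(\psi\|\mu)\le\frac1\lambda\sum_iD_i(\theta^*)+k\kappa .
\end{equation}

Next let $\theta^\circ_{ij}=\theta^*_{ij}e^{-1/r_{ij}}$ for all outcomes, including $\dagger$. Then $\theta^*_{ij}-1/n_i\le\theta^\circ_{ij}\le\theta^*_{ij}$. Since $\E\log\sum_jX_{ij}\le\log n_i$, we also have $\E_\psi\log\theta_{ij}\ge\log\theta^\circ_{ij}$. By Jensen's inequality, the $\psi$-average of any monomial in $\theta$ is at least its value at $\theta^\circ$.

Consider the law of the first $t$ transitions under $\pi$, once with $\theta\sim\psi$ and once with $\theta=\theta^*$. Both laws dominate the sub-probability law generated by $\theta^\circ$, which loses at most a fraction $k/n_i$ of its mass on each use of pair $i$. Their total variation distance is therefore at most
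\[
\sum_{t'<t}\sum_i\Pr\nolimits_{\pi,\theta^*}\big((s_{t'},a_{t'})=i\big)\frac k{n_i}.
\]
The payoff at time $t$ lies in $[0,1]$ and is determined by the trajectory so far. Summing with weights $(1-\gamma)\gamma^t$ gives
\[
\E_\psi V(\pi,\theta)\le V(\pi,\theta^*)+k\sum_i\frac{w^\pi_i}{n_i}\le V^*(\theta^*)+k\kappa .
\]
The last step uses \eqref{eq:occ} and $1/n_i\le\min(1/n,\theta^*_{i\dagger}/c)$. Adding \eqref{eq:kl} and applying \eqref{eq:F} proves the claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:long}]
By Propositions~\ref{pr:lower} and~\ref{pr:upper}, it remains to compute $G$ and $\pi^*$. Let $y_0=\Phi_{\min}/(2\bar n+2\lambda/(1-\gamma))$. By \eqref{eq:kkt}, $\theta^*$ lies in the set where all $\theta_{ij}\ge y_0$, including $j=\dagger$. In the coordinates $u$ this set is a convex body, and it contains the ball of radius $y_0/2$ around the mean model. The function $V^*$ is convex in $u$ as a maximum of convex functions. Each $D_i$ is an affine function of $u$ plus $-c_i\log\theta_{i\dagger}$, so the Hessian of $\sum_iD_i$ on the body is at least $cy_0$ times the identity.

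We evaluate $V^*$ by value iteration. The ellipsoid method \cite{gls} then finds $G$ to within $\delta$ in time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\delta)$. By strong convexity it also finds a model $\hat\theta$ within $\delta$ of $\theta^*$. The optimal action values are Lipschitz in $\theta$, in the maximum norm, with constant $k/(1-\gamma)$. Hence $\log\pi_\theta$ is Lipschitz with a constant polynomial in $k$, $1/(1-\gamma)$ and $(\log|\mathcal A|)/\epsilon$. A $\delta$ with polynomially many bits therefore ensures $|V(\pi_{\hat\theta},\theta)-V(\pi^*,\theta)|\le\epsilon$ for all $\theta$, and so $F_\beta(\pi_{\hat\theta})\ge F_\beta(\pi^*)-\epsilon$. Dividing $\epsilon$ by a constant completes the proof. \qed
\end{proof}

\section{Discussion and Conclusions}

We have studied free energy planning when the unknown model stays fixed, for Dirichlet beliefs with a worst absorbing state. With a fixed discount factor, a fixed number of actions and fixed $k\ge3$, pessimistic planning has a fully polynomial randomized additive approximation scheme when the failure count is at least one. For any smaller count it is NP-hard at a fixed accuracy. The recursion of \cite{graumoya}, which redraws the model, shows neither this threshold nor a difference in complexity between optimism and pessimism.

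Dynamic programming for robust MDPs relies on uncertainty sets that decouple across states \cite{nilim,iyengar,wiesemann}, and in general it cannot do without them \cite{gsw}. Recursions for entropic risk under model uncertainty likewise redraw the model \cite{hau}. Coupled sets have been made tractable for bounded numbers of deviations, for factor models and for norm balls \cite{mannor,goyal,kumar}. For a joint relative entropy set and average reward, the evaluation method of \cite{lks} has exponential running time. A recent preprint treats static uncertainty through the saddle point of a regularized game \cite{static}. In our setting the adversary chooses a whole distribution over models, and the difference matters. The single-model problem \eqref{eq:G} is convex for every $c>0$, whereas the problem over beliefs changes its complexity at $c=1$.

Closest to our objective are risk criteria applied to a posterior over fixed models. Delage and Mannor \cite{delage} prove hardness of the percentile criterion for general beliefs and use a second-order approximation for Dirichlet beliefs. The methods of \cite{steimle,lobo,sharma} work with a finite list of models. The alternation between a policy and an adversarial belief in Algorithm~\ref{alg} resembles that of \cite{sharma}. We know of no earlier algorithm for Dirichlet beliefs that is polynomial for all degrees of pessimism, and of no earlier complexity threshold in the prior.

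Several ingredients come from other work. Convexity of positive sums of monomials in logarithmic coordinates is classical \cite{kingman}, and Cubuktepe et al.\ \cite{cubuktepe} apply it to parametric MDPs through geometric programming. Recovering a maximum independent set from a partition function with large vertex weights is a standard argument \cite{luby}. The cost $D_i$ is the large deviation rate of Bayesian posteriors \cite{ganesh}, and geometric means of transition probabilities appear in variational Bayesian reinforcement learning \cite{furmston}.

Our sampler uses general-purpose volume algorithms, so its running time is a polynomial of high degree. Planning to arbitrary accuracy in Theorem~\ref{th:easy} remains exponential in the effective horizon, as is exhaustive Bayes-adaptive lookahead. Theorem~\ref{th:long} avoids this cost only up to its stated error. We leave open whether $c\ge1$ permits, at every fixed accuracy, a planner that is also polynomial in the horizon.

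\end{document}
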